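# Semi-parametric exponential family PCA: Consistency without tail conditions and near-minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-parametric PCA describes $d$-dimensional data by a mixture of product exponential family distributions whose natural parameters lie on an unknown $\ell$-dimensional affine subspace. Sajama and Orlitsky showed that maximum likelihood is consistent in this model when the latent distribution has bounded support and the coordinates are Gaussian, Bernoulli or Poisson. We remove both restrictions. In fixed dimension, the fitted density is strongly consistent in Hellinger distance for every latent distribution and all one-parameter exponential families, with no moment condition. For the three original families we also give finite sample bounds in which $\ell$ is fixed and $d$ may grow. Up to powers of $\log n$, the squared Hellinger error is at most $(d+d^{\ell/2})/n$ when the true natural parameters are bounded, and at most $d^\ell/n$ for binary data with no assumption on the latent distribution. Both rates are minimax up to powers of $\log n$.

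**Keywords**

Dimensionality reduction, Latent variables, Non-parametric maximum likelihood, Exponential family, Strong consistency, Minimax rates.

## 1 Introduction

Latent variable methods for dimensionality reduction explain a high-dimensional observation by a few hidden coordinates and independent noise. Most of them fix the distribution of the hidden coordinates in advance. Semi-parametric PCA (SP-PCA), proposed by Sajama and Orlitsky [SO04], estimates this distribution together with the subspace that carries it, so that clusters and other features of the population survive the projection.

The theorem supporting the method states that the maximum likelihood (ML) estimator is strongly consistent for Gaussian, Bernoulli and Poisson coordinates, provided the latent distribution vanishes outside a bounded set. This leaves three questions.

- Is a tail condition needed? The purpose of a non-parametric prior is to avoid assumptions about the latent distribution.
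- Does the result depend on the choice of exponential family?
- How many samples are needed when $d$ is large, which is the case the method is meant for?

The answer to the first two questions is no, in fixed dimension and with error measured on the density. This does not follow from the standard arguments. Those of Kiefer and Wolfowitz [KW56] need an integrable envelope for the log likelihood ratio, which heavy tails destroy. Those that avoid an envelope [Pfa88, vdG93] use convexity of the model, and a union over subspaces is not convex. We compare the estimator with a data-dependent latent distribution instead of the true one. This produces a different envelope, whose mean is at most $d\log 100$ whatever the latent distribution may be.

We answer the third question for Gaussian, Bernoulli and Poisson coordinates, with $\ell$ fixed and up to logarithmic factors. If the true natural parameters are bounded, the required sample size is $d+d^{\ell/2}$. For $\ell\le2$, the usual setting for visualization, estimating the latent distribution therefore costs little more than estimating $d$ means. For binary data with unrestricted parameters the required sample size is $d^\ell$. The estimator is given no bound on the parameters in either case.

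Section 2 sets up the model. Section 3 states the consistency results and Section 4 the rates. Section 5 compares them with past work and Section 6 concludes. All proofs are in the appendices.

## 2 The model and the estimator

**Conditional distribution.** Coordinate $j$ has density
$$p_j(x|\theta)=\exp\{x\theta-G_j(\theta)\},\qquad \theta\in\Theta_j,$$
with respect to a measure $\nu_j$ on $\mathbb R$ that is not concentrated at one point. Here $\Theta_j$ is an open interval on which the normalizing function $G_j$ is finite. Different coordinates may use different families. For $\theta\in\Theta=\prod_j\Theta_j$ we put $p(x|\theta)=\prod_jp_j(x_j|\theta_j)$. Integrals in $x$ are taken with respect to $\nu=\prod_j\nu_j$.

**Latent distribution.** Fix $1\le\ell\le d$. A *flat* is a set $S=\{aV+b:a\in\mathbb R^\ell\}$, where $V\in\mathbb R^{\ell\times d}$ and $b\in\mathbb R^d$ are arbitrary. The model $\mathcal P$ consists of all probability measures $P$ on $\Theta$ that are concentrated on some flat. We write $f_P(x)=\int p(x|\theta)\,dP(\theta)$.

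The pairs $(\theta_i,X_i)$ are iid, with $\theta_i\sim P_0\in\mathcal P$ and $X_i\sim p(\cdot|\theta_i)$. Only the $X_i$ are observed. Let $S_0$ be a flat carrying $P_0$, and let $f_0=f_{P_0}$.

**Estimator.** Let $\Lambda_n(f)=\sum_{i\le n}\log f(X_i)$. Its supremum over the model is almost surely finite by Lemma 1, but need not be attained.

**Definition.** *A density $\hat f=f_{\hat P}$ with $\hat P\in\mathcal P$ is an $\eta$-maximizer if $\Lambda_n(\hat f)\ge\sup_{P\in\mathcal P}\Lambda_n(f_P)-\eta$.*

Mixtures in this model need not be identifiable, so we measure error on the density. We use the affinity $\rho(f,g)=\int\sqrt{fg}$ and the squared Hellinger distance $h^2=1-\rho$. Convergence in $h$ is equivalent to convergence in total variation. On a compact parameter set with an $L_1$-continuous parametrization, it implies consistency in the sense of Redner [Red81], the notion used in [SO04].

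## 3 Consistency of the maximum likelihood estimator

**Theorem 1.** *Fix $d$, $\ell$, any exponential families as in Section 2, and any $P_0\in\mathcal P$. If $\eta_n=o(n)$, then almost surely every sequence $\hat f_n$ of $\eta_n$-maximizers satisfies $h(\hat f_n,f_0)\to0$.*

The theorem covers, for example, Gaussian coordinates with a latent distribution of infinite entropy on the integer points of a line. In that case $E\log f_0(X)=-\infty$. The proof in Appendix B does not use linearity, so flats may be replaced by any collection of Borel sets, one of which carries $P_0$.

For Gaussian and Poisson coordinates the parameters themselves are recovered.

**Corollary 1.** *In Theorem 1, suppose each coordinate is Gaussian or Poisson. Then almost surely $\hat P_n\to P_0$ weakly. If $P_0$ is not concentrated on an affine subspace of dimension less than $\ell$, the orthogonal projections onto the fitted flats converge pointwise to the projection onto $S_0$.*

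The Gaussian model with unknown variance is treated in [SO04] under a positive lower bound on the variance. This bound is unnecessary whenever the dimension is actually reduced.

**Corollary 2.** *Suppose $\ell<d$ and all coordinates are Gaussian with a common unknown variance. The conclusion of Theorem 1 holds when the likelihood is maximized jointly over $\mathcal P$ and all positive variances.*

## 4 Rates of convergence

In this section each coordinate is Gaussian with unit variance, Bernoulli or Poisson, and $\Theta=\mathbb R^d$. We call the last two types *discrete*. We take $n\ge3$ and write $L=\log n$.

### 4.1 Upper bounds

Let $\varphi_j(\theta)$ be $\theta$, $2\arctan e^{\theta/2}$ or $2e^{\theta/2}$ in the three cases, so that $\varphi_j'=\sqrt{G_j''}$. The Fisher information distance is
$$\Delta(\theta,\theta')=\Big(\sum_j\big(\varphi_j(\theta_j)-\varphi_j(\theta'_j)\big)^2\Big)^{1/2}.$$

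**Theorem 2.** *Let $P_0\in\mathcal P$. Let $A$ be a union of $N\ge1$ closed $\Delta$-balls of radius $\sqrt L$, with non-random centers $\gamma^1,\dots,\gamma^N$. Choose $\kappa\in(0,1]$ such that $G_j''(\gamma^r_j)\ge\kappa$ for all $r$ and all discrete $j$. Put $s=\min(d_0,L/\kappa)$, where $d_0$ is the number of discrete coordinates. With probability at least $1-8/n^2$, every $\eta$-maximizer satisfies*
$$n\,h^2(\hat f,f_0)\le C\Big\{\eta+L\big[d+NL^\ell(1+sL)^\ell+nP_0(A^c)\big]\Big\},$$
*where $C$ depends only on $\ell$. If $P_0(A)=1$, the bound holds for every $\hat f=f_{\hat P}$ with $\hat P\in\mathcal P$ and $\Lambda_n(\hat f)\ge\Lambda_n(f_0)-\eta$.*

The set $A$ enters only the analysis, so it can be chosen to minimize the bound. The last sentence covers estimators constrained to a subset of $\mathcal P$ that contains $P_0$, including the one in [SO04].

For Gaussian data $s=0$. If $\int\|\theta\|^\alpha dP_0\le1$ for some $\alpha>0$, we can cover the part of $S_0$ within distance $n^{1/(\alpha+\ell)}$ of the origin. This gives
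$$h^2(\hat f,f_0)\le C\Big(\frac{\eta+dL}{n}+n^{-\alpha/(\alpha+\ell)}L^{\ell+1}\Big).$$
Thus the ambient dimension affects only the parametric term.

**Corollary 3.** *Suppose $P_0([-B,B]^d)=1$. With probability at least $1-8/n^2$, every $\hat f=f_{\hat P}$ with $\hat P\in\mathcal P$ and $\Lambda_n(\hat f)\ge\Lambda_n(f_0)-\eta$ satisfies*
$$n\,h^2(\hat f,f_0)\le C_{\ell,B}\big\{\eta+(d+d^{\ell/2})L^{3\ell+1}\big\}.$$

For binary data there is a bound that is uniform over the whole model.

**Theorem 3.** *Suppose all coordinates are Bernoulli and $P_0\in\mathcal P$ is arbitrary. With probability at least $1-1/n^2$, every $\hat f=f_{\hat P}$ with $\hat P\in\mathcal P$ and $\Lambda_n(\hat f)\ge\Lambda_n(f_0)-\eta$ satisfies*
$$n\,h^2(\hat f,f_0)\le C_\ell\big\{\eta+d^\ell L^{2\ell+1}\big\}.$$

These three results are proved in Appendix C.

### 4.2 Lower bounds

No estimator improves the dependence on $d$ and $n$ in the last two bounds by more than logarithmic factors. The proof is in Appendix D.

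**Theorem 4.** *Let the infima below range over all density estimators.*

*(a) For any assignment of the three types to the coordinates and any $B>0$,*
$$\inf_{\tilde f}\ \sup_{P_0\in\mathcal P:\ P_0([-B,B]^d)=1}E\,h^2(\tilde f,f_0)\ \ge\ c_{\ell,B}\min\Big(1,\frac{d+d^{\ell/2}}n\Big).$$

*(b) If all coordinates are Bernoulli,*
$$\inf_{\tilde f}\ \sup_{P_0\in\mathcal P}E\,h^2(\tilde f,f_0)\ \ge\ c_\ell\min\Big(1,\frac{d^\ell}n\Big).$$

*Both constants are positive.*

## 5 Relation to past work

Kiefer and Wolfowitz [KW56] proved consistency for mixtures with a structural parameter under an integrability condition, and [SO04] verifies their conditions for bounded latent distributions. Pfanzagl [Pfa88] and van de Geer [vdG93] showed that convexity can replace integrability. This handles a known subspace. Theorem 1 needs neither integrability nor convexity.

Hellinger rates for Gaussian mixtures with no subspace constraint were developed in [GV01, Zha09, SG20]. Wang and Li [WL26] recently obtained the sharp rate $(\log n)^d/n$ for sub-Gaussian mixing distributions. These bounds grow exponentially with $d$. For Gaussian data with a bounded latent distribution, Theorem 2 gives $(d\log n+(\log n)^{\ell+1})/n$ without knowledge of the subspace. When $\ell=d$, the result of [WL26] is sharper by a logarithmic factor.

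Han, Martínez León and Qian [HMQ26] proved bounds of the form "size of a set, plus mass outside it" for arbitrary mixing distributions in one-dimensional Gaussian and Poisson mixtures. Their proof also compares the estimator with a perturbed mixing distribution, though a different one. Theorem 2 has the same form, with an extra factor $L$ on the tail mass, in a model that is high-dimensional and non-convex.

Doss, Wu, Yang and Zhou [DWYZ23] obtained the squared Hellinger rate $d/n$ for Gaussian mixtures with a fixed number of bounded components, using a Le Cam–Birgé estimator. Chakraborty and Nguyen [CN26] studied noisy mixtures on several affine subspaces. They proved identifiability, and posterior contraction rates for a parametric subclass in fixed dimension. We are not aware of earlier minimax rates for SP-PCA.

Several of our tools are borrowed. The measure $\sigma$ in Appendix A is the unnormalized form of Shtarkov's distribution [Sht87]. Lemma 3 is the usual likelihood ratio bound, as in [WS95]. Reducing a mixture to few atoms by matching moments follows [GV01, Zha09]. Counting low-rank matrices by sign patterns follows [SAJ04]. Bases of maximal volume are the barycentric spanners of [AK04].

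## 6 Conclusions

In fixed dimension, the density fitted by SP-PCA is consistent for all one-parameter exponential families and all latent distributions. For Gaussian, Bernoulli and Poisson data with bounded true parameters, and for arbitrary binary data from the model, it is minimax up to logarithmic factors when $\ell$ is fixed.

We have not determined the exact powers of $\log n$, and we do not claim that the dependence on $\kappa$ in Theorem 2 is optimal. Our results concern fits of high likelihood. They do not show that the EM algorithm finds one.

## A Tools for general exponential families

Define
$$p_j^*(x)=\sup_{\theta\in\Theta_j}p_j(x|\theta),\qquad D_j(x,\theta)=\log\frac{p_j^*(x)}{p_j(x|\theta)},\qquad d\sigma_j=p_j^*\,d\nu_j .$$
Let $p^*=\prod_jp_j^*$ and $\sigma=\prod_j\sigma_j$.

**Lemma 1.** *(a) If $X\sim p_j(\cdot|\theta)$, then $\Pr(D_j(X,\theta)>t)\le2e^{-t}$ for all $t\ge0$.*

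*(b) Up to a null set, the sample space has a countable partition into products of intervals $y$, called cells, such that*
$$\sigma(y)\le2^d,\qquad \sum_y\sup_{x\in y}\Big(\frac{p(x|\theta)}{p^*(x)}\Big)^{1/2}\le5^d\quad\text{for all }\theta\in\Theta .$$

*Proof.* It suffices to treat one coordinate and take products. We drop the index $j$.

(a) For $\theta'>\theta$, the set $\{x:p(x|\theta')>e^tp(x|\theta)\}$ is an open right half-line. Its probability is at most $e^{-t}$ by Markov's inequality. These sets are nested, so their union obeys the same bound. The case $\theta'<\theta$ is symmetric.

(b) The function $\log p^*$ is convex. By (a), it is finite on an interval of full $\nu$-measure, to which we restrict. The measure $\sigma$ is finite on compact subintervals. Its atoms have mass at most one, since $\sigma(\{x\})=\sup_\theta\Pr_\theta(X=x)$.

Choose $F$ with $F(x')-F(x)=\sigma((x,x'])$ for $x<x'$, and let the cells be the level sets of $\lfloor F\rfloor$. Each cell has mass at most $2$, and an interval $I$ meets at most $\sigma(I)+2$ cells.

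The function $\psi=e^{-D(\cdot,\theta)/2}$ is log-concave and at most one. By (a), $\int\psi\,d\sigma=E_\theta e^{D/2}\le3$. The sets $\{\psi>t\}$ are intervals, so
$$\sum_y\sup_y\psi=\int_0^1\#\{y:\sup_y\psi>t\}\,dt\le\int_0^1\big(\sigma\{\psi>t\}+2\big)dt\le5.\qquad\square$$

The next lemma discretizes the parameter without any bound on it.

**Lemma 2.** *Let $\mathcal X=\prod_j\mathcal X_j$ with $\sigma_j(\mathcal X_j)\le M$, and let $0<\delta\le1$. Each $\Theta_j$ can be split into at most $2M/\delta+1$ intervals $T_j$ such that $\bar p_{T_j}=1_{\mathcal X_j}\sup_{\theta\in T_j}p_j(\cdot|\theta)$ satisfies*
$$\int_{\mathcal X_j}\big(\bar p_{T_j}-p_j(\cdot|\theta)\big)\le\delta\qquad(\theta\in T_j).$$
*Consequently, for each box $T=\prod_jT_j$, the envelope $\bar p_T=\prod_j\bar p_{T_j}$ dominates $p(\cdot|\theta)$ on $\mathcal X$ for all $\theta\in T$, and*
$$\int_{\mathcal X}\big(\bar p_T-p(\cdot|\theta)\big)\le(1+\delta)^d-1 .$$
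*The same holds for any refinement of the intervals.*

*Proof.* For fixed $x$, the map $\theta\mapsto p_j(x|\theta)$ is log-concave, so its total variation is at most $2p_j^*(x)$. Let $w(\theta)$ be its variation to the left of $\theta$, integrated over $x\in\mathcal X_j$. Then $w$ is non-decreasing with values in $[0,2M]$. Take the level sets of $\lfloor w/\delta\rfloor$. On each of them the integrated variation is at most $\delta$, which gives the first bound. The second follows by expanding the product. $\square$

We will count boxes using the theorem of Warren [War68], in the form that allows zero signs [PR93]. It implies that $m$ real polynomials of degree at most two in $v$ variables have at most $(100m)^v$ sign patterns. Suppose each coordinate is split into at most $M'$ intervals. The box containing $aV+b$ is determined by the signs of $(aV+b)_j-t$, where $t$ runs over the endpoints. Therefore:

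- **(W1)** A fixed flat meets at most $(100dM')^\ell$ boxes.
- **(W2)** As the flat and $k$ points on it vary, at most $(100kdM')^{(\ell+1)(k+d)}$ sequences of $k$ boxes occur.

**Lemma 3.** *Let $\mathcal G$ be a fixed finite set of non-negative integrable functions, and let $\mathcal E$ be a fixed set of pairs $(\theta,x)$ of probability $1-\tau$. With probability at least $1-n^{-2}$, for all $g\in\mathcal G$ and all densities $f$,*
$$\sum_{i:(\theta_i,X_i)\in\mathcal E}\log\frac{g(X_i)}{f_0(X_i)}\le2n\Big\{-h^2(f,f_0)+\Big(\int(g-f)_+\Big)^{1/2}+\tau\Big\}+2\log(n^2|\mathcal G|).$$

*Proof.* The exponential of half the left side has mean at most $(\rho(g,f_0)+\tau)^n\le\exp\{n(\rho(g,f_0)+\tau-1)\}$. Apply Markov's inequality and a union bound over $\mathcal G$. Finally, $\sqrt g\le\sqrt f+\sqrt{(g-f)_+}$ and Cauchy–Schwarz give $\rho(g,f_0)\le\rho(f,f_0)+(\int(g-f)_+)^{1/2}$. $\square$

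## B Consistency of the ML estimate

### B.1 Proof of Theorem 1

**An integrable envelope.** Let $y(x)$ be the cell containing $x$ and put $Y=y(X)$. Write $\pi(y|\theta)=\Pr(Y=y|\theta)$ and $\pi(y)=\Pr(Y=y)$. For $\pi(y)>0$, let $P_y$ be the conditional law of $\theta$ given $Y=y$. It is concentrated on $S_0$. Define
$$\xi(x)=\log\frac{p^*(x)}{f_{P_{y(x)}}(x)}\ \ge0 .$$
By Bayes' rule, $\xi(X)=\log Z_1+\log Z_2$, where
$$Z_1=\frac{p^*(X)\pi(Y)}{f_0(X)},\qquad Z_2=\frac1{E[\pi(Y|\theta)\mid X]} .$$
We have $EZ_1=\sum_y\pi(y)\sigma(y)\le2^d$. Also $\pi(y|\theta)\le2^d\sup_yp(\cdot|\theta)/p^*$. Jensen's inequality and Lemma 1 then give
$$EZ_2^{1/2}\le E\,\pi(Y|\theta)^{-1/2}=E\sum_y\pi(y|\theta)^{1/2}\le2^{d/2}5^d .$$
Hence $E\xi(X)\le d\log100$.

**A competitor for the tail.** Let $\mathcal X=\prod_j\mathcal X_j$, where each $\mathcal X_j$ is a finite union of one-dimensional cells. Put $\tau=\Pr(X\notin\mathcal X)$, $I=\{i\le n:X_i\notin\mathcal X\}$ and $m=|I|$. Let $n_y$ be the number of $i\in I$ with $Y_i=y$. The measure
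$$Q=\Big(1-\frac mn\Big)P_0+\frac1n\sum_{i\in I}P_{Y_i}$$
belongs to $\mathcal P$. It satisfies $f_Q\ge(1-m/n)f_0$, and
$$f_Q(X_i)\ge\frac{n_{Y_i}}n\,p^*(X_i)\,e^{-\xi(X_i)}\qquad(i\in I).$$
Every mixture $f$ over $\Theta$ satisfies, by Lemma 1,
$$\sum_{i\in I}\frac{f(X_i)}{n_{Y_i}\,p^*(X_i)}\le\sum_y\sup_y\frac f{p^*}\le5^d. \tag{1}$$
By concavity of the logarithm,
$$\sum_{i\in I}\log\frac{f(X_i)}{f_Q(X_i)}\le m\log\frac{5^dn}m+\sum_{i\in I}\xi(X_i), \tag{2}$$
where the first term is zero if $m=0$. Now use $\Lambda_n(\hat f_n)\ge\Lambda_n(f_Q)-\eta_n$ and $(n-m)\log\frac n{n-m}\le m$. This gives
$$\sum_{i\notin I}\log\frac{\hat f_n(X_i)}{f_0(X_i)}\ge-\eta_n-m\log\frac{5^den}m-\sum_{i\in I}\xi(X_i). \tag{3}$$

**The remaining observations.** Apply Lemma 2 to $\mathcal X$, obtaining finitely many boxes, say $k$. For a mixing distribution $P$, round each $P(T)$ up to a multiple $\lambda_T$ of $\delta/k$, and put $g=\sum_T\lambda_T\bar p_T$. These functions form a finite set $\mathcal G$ that does not depend on $n$. Moreover $g\ge f_P$ on $\mathcal X$, and
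$$\int(g-f_P)_+\le\zeta:=(1+\delta)^{d+1}-1.$$

Apply Lemma 3 with $\mathcal E=\{x\in\mathcal X\}$, together with the Borel–Cantelli lemma. Combine the result with (3) and the strong law of large numbers. Almost surely,
$$\limsup_nh^2(\hat f_n,f_0)\le\sqrt\zeta+\tau+\frac\tau2\log\frac{5^de}\tau+\frac12E\big[\xi(X)1_{X\notin\mathcal X}\big].$$
Let $\delta\to0$ and let $\mathcal X$ exhaust the cells, along a sequence. The right side tends to zero because $\xi(X)$ is integrable. $\square$

### B.2 Proof of Corollary 1

Parametrize the Poisson coordinates by their means $\mu_j\in[0,\infty)$. An observation escapes to infinity in probability when a Gaussian or Poisson mean does. Since $\hat f_n$ converges in total variation, the laws $\hat P_n$ are tight in this parametrization. Every weak limit induces the density $f_0$.

Let $j$ range over the Gaussian coordinates and $j'$ over the Poisson ones. For real $t_j$ and $z_{j'}\in[0,1]$,
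$$E\Big[e^{\mathrm i\sum_jt_jX_j}\prod_{j'}z_{j'}^{X_{j'}}\Big]=e^{-\|t\|^2/2}\,E\,e^{\mathrm i\sum_jt_j\theta_j-\sum_{j'}(1-z_{j'})\mu_{j'}} .$$
Uniqueness of the Fourier–Laplace transform shows that the limit is $P_0$. Since $P_0$ gives no mass to $\mu_{j'}=0$, convergence also holds in the natural parameters.

Under the additional hypothesis, the support of $P_0$ contains $\ell+1$ affinely independent points. Each is a limit of points of the fitted flats, so these flats converge to $S_0$. $\square$

### B.3 Proof of Corollary 2

Write $f_{v,P}$ for the mixture with variance $v$, and let $v_*$ be the true variance. Construct the cells and $\xi$ for variance $v_*$.

Almost surely, for some fixed $c>0$ and all large $n$, every flat $S$ has $\sum_i\operatorname{dist}(X_i,S)^2\ge cn$. Indeed, $S$ lies in a hyperplane, while a positive fraction of the observations fall in the unit ball and have a positive definite limiting covariance.

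For $v<v_*$ and $P\in\mathcal P$, comparing the two Gaussian densities gives
$$\Lambda_n(f_{v,P})\le\Lambda_n(f_{v_*,P})+\frac{nd}2\log\frac{v_*}v-\frac{cn}2\Big(\frac1v-\frac1{v_*}\Big).$$
By (2) with $\mathcal X=\emptyset$, we also have $\Lambda_n(f_{v_*,P})\le\Lambda_n(f_{v_*,Q})+O(n)$ almost surely, uniformly in $P$. Hence there is a fixed $v_0>0$ such that eventually every $\eta_n$-maximizer has variance at least $v_0$. By convolution, it is then a mixture over $\mathbb R^d$ of Gaussians of variance $v_0$.

The proof of Theorem 1 used the form of $\hat f_n$ only in (1) and in the construction of $\mathcal G$. Here the cells are congruent cubes and $p^*$ is constant, so (1) holds with another constant in place of $5^d$. The set $\mathcal G$ is supplied by Lemma 2 for variance $v_0$. $\square$

## C Proofs of the upper bounds

Constants $C,C_0,C_1,\dots$ depend only on $\ell$ unless stated otherwise. Since $h^2\le1$, we may assume that $d\le n$, that $N\le n$, and that $n$ exceeds any given constant depending on $\ell$. For all three families, and for $\theta,\theta',u\in\mathbb R$,
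$$\rho\big(p_j(\cdot|\theta),p_j(\cdot|\theta')\big)\le e^{-(\varphi_j(\theta)-\varphi_j(\theta'))^2/8},\qquad e^{-|u|}\le\frac{G_j''(\theta+u)}{G_j''(\theta)}\le e^{|u|}. \tag{4}$$
The first bound is an equality for the Gaussian and Poisson families. For the Bernoulli family the affinity is the cosine of half the difference of the $\varphi_j$ values. The second bound follows from $|G_j'''|\le G_j''$.

### C.1 Likelihood ratios along a flat

The first step bounds how much better than its own latent parameter each observation can be fitted, when all the fitted parameters share a flat.

**Lemma 4.** *With probability at least $1-3n^{-2}$, for all $I\subset\{1,\dots,n\}$ and all points $(\theta'_i)_{i\in I}$ on a common flat,*
$$\sum_{i\in I}\Big[\log\frac{p(X_i|\theta_i')}{p(X_i|\theta_i)}+\frac18\min\big(\Delta(\theta'_i,\theta_i),n\big)^2\Big]\le C_0(|I|+d)L .$$

*Proof.* Condition on $\theta_1,\dots,\theta_n$. Let $\mathcal X_j=\bigcup_i\{x:D_j(x,\theta_{ij})\le4L\}$. Then $\sigma_j(\mathcal X_j)\le n^5$. By Lemma 1, all observations lie in $\mathcal X=\prod_j\mathcal X_j$ with probability at least $1-2n^{-2}$.

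Apply Lemma 2 with $\delta=e^{-16}n^{-2}$. Refine coordinate $j$ by cutting at the points whose $\varphi_j$-distance from some $\theta_{ij}$ is one of $1,\dots,n$. There remain at most $n^C$ intervals.

Fix $i$, $j$ and an interval $T_j$ containing a point $\theta'$. Put
$$t=\min\big(|\varphi_j(\theta')-\varphi_j(\theta_{ij})|,n\big),\qquad a=\rho\big(\bar p_{T_j},p_j(\cdot|\theta_{ij})\big).$$
If $t\le8$, then $a\le e^{-t^2/8}+\sqrt\delta\le(1+1/n)e^{-t^2/16}$.

Suppose $t>8$ and, by symmetry, $\theta'>\theta_{ij}$. The left endpoint $\theta^-$ of $T_j$ lies to the right of $\theta_{ij}$, at $\varphi_j$-distance at least $t-1$. Let $\rho^-$ be the affinity between these two parameters. For $x\le G_j'(\theta^-)$ we have $\bar p_{T_j}(x)\le p_j(x|\theta^-)$, so this range contributes at most $\rho^-$ to $a$. By Chernoff's bound and Jensen's inequality,
$$\Pr\nolimits_{\theta_{ij}}\big(X>G_j'(\theta^-)\big)\le e^{-\mathrm{KL}(\theta^-\|\theta_{ij})}\le(\rho^-)^2 .$$
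By Cauchy–Schwarz the other range contributes at most $\sqrt{1+\delta}\,\rho^-$. Thus $a\le3e^{-(t-1)^2/8}\le e^{-t^2/16}$.

Multiplying over coordinates, for every box $T$ and every $\theta'\in T$,
$$a_i(T):=\rho\big(\bar p_T,p(\cdot|\theta_i)\big)\le\exp\Big\{1-\tfrac1{16}\min\big(\Delta(\theta',\theta_i),n\big)^2\Big\}. \tag{5}$$

For fixed $I$ and fixed boxes $(T^i)_{i\in I}$, the variable
$$\prod_{i\in I}\frac1{a_i(T^i)}\Big(\frac{\bar p_{T^i}(X_i)}{p(X_i|\theta_i)}\Big)^{1/2}$$
has mean one. By (W2), there are at most $e^{C(k+d)L}$ choices of $I$ and of boxes met by a common flat with $|I|=k$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ all these variables are at most $e^{C(|I|+d)L}$, for a larger $C$. Take logarithms and use (5). $\square$

### C.2 Reducing a mixture to a few atoms

Put $H=4L$ and $H'=H+4\ell+2$. Given $z\in\mathbb R^d$, call a discrete coordinate $j$ *frozen* at $-H$ if $z_j<-H'$. Call a Bernoulli coordinate frozen at $H$ if $z_j>H'$. Let $\theta[z]$ be the vector $\theta$ with the frozen coordinates overwritten by these values. For fixed $z$, the map $\theta\mapsto\theta[z]$ is affine.

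**Lemma 5.** *Let $S$ be a flat, $K\ge1$, and $W=\{\theta\in S:\Delta(\theta,\gamma)\le K\sqrt L\}$, where $\gamma$ is one of the centers in Theorem 2. Alternatively, if all coordinates are Bernoulli, let $W=S$ and $s=d$. For $n$ large enough and every finite measure $P$ on $W$, there are $k\le CL^\ell(1+sL)^\ell$ pairs $(w_r,z_r)\in S\times S$ and weights $\lambda_r\ge0$ such that*
$$f_P\le\sum_{r\le k}\lambda_r\,p(\cdot\,|\,w_r[z_r])\quad\text{everywhere},\qquad\sum_r\lambda_r\le(1+3n^{-3})P(W).$$
*Here the constants depend on $\ell$ and $K$.*

*Proof.* **Step 1: few coordinates vary widely.** We find a set $J$ of at most $Cs$ discrete coordinates such that, for all $\theta\in W$,
$$\begin{gathered}|\theta_j-\gamma_j|\le2\ell+1\ \text{ for discrete }j\notin J,\qquad \sum_{j\notin J}G_j''(\gamma_j)(\theta_j-\gamma_j)^2\le CL,\\ G_j''(\theta_j)\le CL\ \text{ for }j\in J.\end{gathered} \tag{6}$$
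In the all-Bernoulli alternative, take $J=\{1,\dots,d\}$. Otherwise argue as follows.

By (4), a discrete coordinate with $|\theta_j-\gamma_j|>1$ contributes at least $G_j''(\gamma_j)/e$ to $\Delta(\theta,\gamma)^2$. So each $\theta\in W$ has at most $s_1=\lceil eK^2L/\kappa\rceil$ such coordinates. Let $U$ be the set of discrete coordinates for which this happens at some $\theta\in W$. A Poisson coordinate in $U$ has $e^{\gamma_j}\le eK^2L$, and hence $e^{\theta_j}\le CL$ throughout $W$. Thus the last bound in (6) holds for any $J\subset U$.

Let $V_j\in\mathbb R^\ell$ be the columns of $V$. Choose disjoint sets $J_1,\dots,J_{2s_1+1}\subset U$ successively, possibly empty. At each stage, $J_t$ indexes a basis of maximal volume among the columns in $U$ not yet chosen, within their span. Then $|J_t|\le\ell$. By Cramer's rule, every column in $U$ not yet chosen is a combination of this basis with coefficients in $[-1,1]$.

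Fix $\theta^\circ\in W$. Let $J$ be the union of the $J_t$ and the discrete coordinates with $|\theta_j^\circ-\gamma_j|>1$. Then $|J|\le\min(d_0,Cs_1)\le Cs$.

For $\theta\in W$, at most $2s_1$ discrete coordinates have $|\theta_j-\theta_j^\circ|>2$. Some $J_t$ contains none of them. Since $\theta-\theta^\circ=aV$ for some $a$, it follows that $|\theta_j-\theta^\circ_j|\le2\ell$ for all $j\in U\setminus J$. This proves the first bound in (6). The second follows from the first, (4) and $\Delta(\theta,\gamma)^2\le K^2L$.

**Step 2: splitting $W$.** Haussler's theorem [Hau95] states that a class of $[0,1]$-valued functions of pseudo-dimension at most $\ell$ is covered by $e(\ell+1)(2e/\epsilon)^\ell$ balls of radius $\epsilon$ in $L_1$ of any probability measure.

The functions $j\mapsto\theta_j$ on $J$, for $\theta\in S$, form an affine space of dimension at most $\ell$. Their pseudo-dimension is therefore at most $\ell$, and remains so after clipping the values to $[-H'-2,H'+2]$. Apply the theorem to the rescaled clipped functions with the uniform measure on $J$. It splits $W$ into at most $C(1+sL)^\ell$ Borel pieces, on each of which the clipped vectors $(\theta_j)_{j\in J}$ have $\ell_1$-diameter at most one.

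Fix a piece $Z$ and a point $z\in Z$. For $\theta\in Z$, a coordinate frozen at $-H$ has $\theta_j\le-H$, and one frozen at $H$ has $\theta_j\ge H$. For $j\in J$ this follows from the diameter bound, and for $j\notin J$ from (6). When $\theta_j\le-H$ and $x\ge0$,
$$\frac{p_j(x|\theta_j)}{p_j(x|-H)}\le e^{G_j(-H)}\le\exp(e^{-H}).$$
The other Bernoulli case is symmetric. Hence
$$p(x|\theta)\le\exp(n^{-3})\,p(x|\theta[z])\qquad(\theta\in Z). \tag{7}$$

Put $u(\theta)=\theta[z]-z[z]$. An unfrozen coordinate $j\in J$ has $|z_j|\le H'$; for Poisson coordinates this uses $e^{z_j}\le CL$ and $n$ large. Such a coordinate is never clipped on $Z$, so $\sum_{j\in J}|u_j|\le1$. Together with (4) and (6), this gives
$$|u_j|\le4\ell+2\ \text{ for discrete }j,\qquad\sum_jG_j''(z_j)u_j^2\le CL .$$
Let $G=\sum_jG_j$ and
$$\Psi(u)=G(z[z]+u)-G(z[z])-\langle u,\nabla G(z[z])\rangle .$$
By (4), $0\le\Psi(\beta u(\theta))\le CL$ for all $\theta\in Z$ and $|\beta|\le6\ell$.

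**Step 3: matching moments.** The vectors $u(\theta)$, $\theta\in Z$, form a bounded set spanning at most $\ell$ dimensions. Choose among them a basis $u^l=u(\theta^l)$ whose volume is at least half the supremum. Then $u(\theta)=\sum_l\alpha_l(\theta)u^l$ with $|\alpha_l|\le2$. With $t_l(x)=\langle u^l,x-\nabla G(z[z])\rangle$ and $t=\sum_l\alpha_l(\theta)t_l(x)$, we have
$$p(x|\theta[z])=p(x|z[z])\,e^{-\Psi(u(\theta))}\,e^{t}.$$

Richter's theorem [Ric57] states that the integrals of $m$ integrable functions under a finite positive measure are reproduced by a positive measure with at most $m$ atoms in the same space. Apply it to $P$ on $Z$, with the constant function and all functions $e^{-\Psi(u(\theta))}$ times a monomial in $\alpha(\theta)$ of degree less than $q$. This gives a measure $P'$ on $Z$ with mass $P(Z)$ and at most $1+q^\ell$ atoms.

For every $x$, the Taylor terms of $e^t$ of degree less than $q$ contribute equally under $P$ and $P'$. The remainder is at most
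$$\frac{|t|^qe^{|t|}}{q!}\le2^{-q}e^{3|t|}\le2^{-q}\sum_{l,\pm}e^{\pm6\ell t_l(x)} .$$
Also
$$p(x|z[z])\,e^{\pm6\ell t_l(x)}=e^{\Psi(\pm6\ell u^l)}\,p(x|w_{l,\pm}[z]),\qquad w_{l,\pm}=z\pm6\ell(\theta^l-z)\in S.$$
Therefore, for every $x$,
$$\int_Zp(x|\theta[z])\,dP\le\int_Zp(x|\theta[z])\,dP'+2^{1-q}e^{CL}P(Z)\sum_{l,\pm}p(x|w_{l,\pm}[z]).$$
Take $q$ to be a sufficiently large multiple of $L$, rounded up. The added weights then total at most $n^{-3}P(Z)$. Use (7) and sum over the pieces. $\square$

**Lemma 6.** *Let $k\le n$ and $\sigma_j(\mathcal X_j)\le n^2$ for all $j$. There is a fixed set $\mathcal G$ with $\log|\mathcal G|\le C(k+d)L$ and the following property. Let $F=\sum_{r\le k}\lambda_rp(\cdot|w_r[z_r])$, where all $w_r,z_r$ lie on a common flat, $\lambda_r\ge0$ and $\sum_r\lambda_r\le2$. Then some $g\in\mathcal G$ has $g\ge F$ on $\mathcal X$ and $\int(g-F)_+\le Cn^{-3}$.*

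*Proof.* Apply Lemma 2 with $\delta=n^{-4}$, and refine so that $\{-H'\}$ and $\{H'\}$ are intervals of the partition. The boxes of $w_r$ and $z_r$ then determine the box $T^r$ of $w_r[z_r]$. By (W2) with $2k$ points, at most $e^{C(k+d)L}$ sequences $(T^r)$ occur. Round each $\lambda_r$ up to a multiple $\lambda'_r$ of $n^{-4}$, and take $g=\sum_r\lambda_r'\bar p_{T^r}$. $\square$

### C.3 Proof of Theorem 2

**Typical observations.** Take $\mathcal X_j=\{0,1\}$ for a Bernoulli coordinate. For a Gaussian coordinate, take the $x$ within $C\sqrt L$ of some $\gamma_j^r$. For a Poisson coordinate, take the $x$ with $2\sqrt x$ within $C\sqrt L$ of some $\varphi_j(\gamma^r_j)$.

In the Gaussian case $D_j(x,\theta)=(x-\theta)^2/2$, and in the Poisson case $D_j(x,\theta)\ge(\sqrt x-e^{\theta/2})^2$. For a suitable $C$, Lemma 1 therefore gives $\Pr(\theta\in A,\,X\notin\mathcal X)\le2n^{-4}$. The Gaussian $\sigma_j$ is a multiple of Lebesgue measure, and the Poisson one has $\sigma_j(\{x\})\le\min(1,x^{-1/2})$. So $\sigma_j(\mathcal X_j)\le CN\sqrt L\le n^2$.

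Lemma 2 with $\delta=1/d$ and (W1) show that $p^\circ=1_{\mathcal X}\sup_{\theta\in S_0}p(\cdot|\theta)$ has integral at most $e^{CL}$. Hence $\Pr\big(f_0(X)<n^{-3}e^{-CL}p^\circ(X)\big)\le n^{-3}$. With probability at least $1-3n^{-2}$, it follows that
$$X_i\in\mathcal X\quad\text{and}\quad p(X_i|\theta_i)\le e^{C_1L}f_0(X_i)\qquad\text{whenever }\theta_i\in A. \tag{8}$$

Let $I_0=\{i:\theta_i\notin A\}$, $m=|I_0|$ and $\tau=P_0(A^c)$. Since $Ee^m\le e^{2n\tau}$, we have $m\le2n\tau+2L$ with probability at least $1-n^{-2}$. We work on these events and that of Lemma 4.

**Distant components.** Let $\hat f=f_{\hat P}$ be an $\eta$-maximizer, with $\hat P$ concentrated on the flat $S$. Put $C_2^2=8(2C_0+C_1+2)$. We may assume $C_2\sqrt L\le n$. Let $I_1$ be the set of $i\notin I_0$ for which some $\theta_i'\in S$ satisfies
$$\Delta(\theta_i',\theta_i)>C_2\sqrt L\quad\text{and}\quad p(X_i|\theta_i')>f_0(X_i)/n^2 .$$
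By (8), each such $i$ contributes at least $(C_2^2/8-C_1-2)L=2C_0L$ to the sum in Lemma 4. Thus $2C_0|I_1|L\le C_0(|I_1|+d)L$, and so $|I_1|\le d$.

**Nearby components.** Restrict $\hat P$ to the union of the balls of radius $(C_2+1)\sqrt L$ about the centers. Split this restriction among the balls and apply Lemma 5 to each part. The total number of atoms is at most
$$k=\big\lceil CNL^\ell(1+sL)^\ell\big\rceil .$$
If $k>n$ the theorem is trivial. Otherwise Lemma 6 gives $g\in\mathcal G$ that dominates the restricted mixture on $\mathcal X$, with $\int(g-\hat f)_+\le Cn^{-3}$.

Put $g'=g+f_0/n^2$. Every point outside the enlarged balls is farther than $C_2\sqrt L$ from $A$. By the definition of $I_1$,
$$\hat f(X_i)\le g'(X_i)\quad(i\notin I_0\cup I_1),\qquad\int(g'-\hat f)_+\le Cn^{-2}. \tag{9}$$

**Comparing likelihoods.** The measure $Q=(1-m/n)P_0+n^{-1}\sum_{i\in I_0}\delta_{\theta_i}$ belongs to $\mathcal P$. Comparing $\hat f$ with $f_Q$ gives
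$$\Lambda_n(\hat f)\ge\sum_{i\notin I_0}\log f_0(X_i)+\sum_{i\in I_0}\log p(X_i|\theta_i)-m(1+L)-\eta .$$
This is the only use of the maximizing property. If $P_0(A)=1$, then $Q=P_0$, which accounts for the last sentence of the theorem.

For each $i$, some $\theta_i'\in S$ has $p(X_i|\theta_i')\ge\hat f(X_i)$. Lemma 4 therefore gives
$$\sum_{i\in I_0\cup I_1}\log\frac{\hat f(X_i)}{p(X_i|\theta_i)}\le C_0(m+2d)L .$$
Subtracting, and using (8) for $i\in I_1$, we obtain
$$\sum_{i\notin I_0\cup I_1}\log\frac{\hat f(X_i)}{f_0(X_i)}\ge-\eta-C(m+d)L .$$
Now use (9) for these indices and $g'\ge f_0/n^2$ for $i\in I_1$. This yields
$$\sum_{i\notin I_0}\log\frac{g'(X_i)}{f_0(X_i)}\ge-\eta-C(m+d)L .$$

Apply Lemma 3 to the class $\{g+f_0/n^2:g\in\mathcal G\}$ with $\mathcal E=\{\theta\in A\}$. With probability at least $1-n^{-2}$, the same sum is at most
$$-2nh^2(\hat f,f_0)+2n\tau+C(k+d)L .$$
Since $m\le2n\tau+2L$ and $L\le k$, the theorem follows. The failure probabilities add up to $8/n^2$. $\square$

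### C.4 Proofs of Corollary 3 and Theorem 3

The set $S_0\cap[-B,B]^d$ lies in a Euclidean ball of radius $B\sqrt d$ and dimension at most $\ell$. On $[-B,B]$, each $\varphi_j$ is Lipschitz and each $G_j''$ is bounded below, with constants depending only on $B$. So this set is covered by $N\le C_{\ell,B}\,d^{\ell/2}$ of the required balls, centered in the cube, with $s\le C_BL$. Theorem 2 with $P_0(A)=1$ gives Corollary 3.

For Theorem 3, apply Lemma 5 with $W=S$, which gives $k\le Cd^\ell L^{2\ell}$ atoms. Again we may assume $k\le n$. Lemma 6 with $\mathcal X=\{0,1\}^d$ gives $g\ge\hat f$ with $\int(g-\hat f)\le Cn^{-3}$. Lemma 3 with $\tau=0$ then yields
$$-\eta\le\sum_i\log\frac{g(X_i)}{f_0(X_i)}\le-2nh^2(\hat f,f_0)+C(k+d)L.\qquad\square$$

## D Proof of the lower bounds

We use a standard consequence of the Varshamov–Gilbert lemma and Fano's inequality, or of the two-point method when $q<8$ [Tsy09, Chapter 2]. Suppose a class contains densities $f_\omega$, $\omega\in\{-1,1\}^q$, such that

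- $\mathrm{KL}(f_\omega\|f_{\omega'})\le b_1\epsilon^2$ for all pairs, and
- $h^2(f_\omega,f_{\omega'})\ge b_2\epsilon^2$ whenever $\omega$ and $\omega'$ differ in at least $q/8$ places.

If $b_1n\epsilon^2/q$ is below a small absolute constant, the minimax squared Hellinger risk is at least a constant multiple of $b_2\epsilon^2$.

**Shifts.** Take $q=d$ and let the latent distribution be the point mass at $\epsilon\omega/\sqrt d$, with $\epsilon\le\min(1,B)$. The $G_j''$ are bounded above and below on $[-1,1]$. This and (4) give both conditions. Taking $\epsilon^2=c\min(1,d/n)$ gives the lower bound $c\min(1,d/n)$.

**Weights.** Suppose a flat contains $2q$ points, and a decoder identifies each of them from one observation with probability at least $3/4$. Group the points in pairs, and give pair $r$ the weights $(1\pm\epsilon\omega_r)/(2q)$, where $\epsilon\le1/2$. Call this weight vector $\lambda_\omega$. By data processing,
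$$\mathrm{KL}(f_\omega\|f_{\omega'})\le\chi^2(\lambda_\omega\|\lambda_{\omega'})\le8\epsilon^2 .$$
Let $R$ be the transition matrix of the decoder. Each row of $R-\mathrm{Id}$ has $\ell_1$-norm at most $1/2$. So if $\omega$ and $\omega'$ differ in at least $q/8$ places,
$$\|f_\omega-f_{\omega'}\|_1\ge\|(\lambda_\omega-\lambda_{\omega'})R\|_1\ge\tfrac12\|\lambda_\omega-\lambda_{\omega'}\|_1\ge\epsilon/8 .$$
Since $h^2(f,g)\ge\|f-g\|_1^2/8$, we obtain the lower bound $c\min(1,q/n)$.

It remains to find many decodable points. Form $\ell$ disjoint blocks of $m=\lfloor d/\ell\rfloor$ coordinates, and set the other natural parameters to zero.

**Part (a).** Give all coordinates in block $l$ the parameter $a_l$, where $a$ ranges over a grid of spacing $K/\sqrt d$ in $[-B,B]^\ell$. Each block sum has variance at most $Cd$. Its means at adjacent grid values differ by at least $cK\sqrt d$. Here $c$ and $C$ depend on $\ell$ and $B$.

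For a large enough $K=K(\ell,B)$, Chebyshev's inequality shows that rounding each block sum to the nearest mean recovers $a$ with probability at least $3/4$. Once $d$ exceeds a constant depending on $\ell$ and $B$, the grid has at least $\max(2,cd^{\ell/2})$ points, and the bound for weights gives $c\min(1,d^{\ell/2}/n)$. For smaller $d$ this already follows from the bound for shifts. Taking the larger of the two bounds proves (a).

**Part (b).** Give the $t$-th coordinate of block $l$ the parameter $K(a_l-t+\tfrac12)$, where $a\in\{0,\dots,m\}^\ell$. These points lie on one flat. As $K\to\infty$, block $l$ consists of $a_l$ ones followed by zeros, with probability tending to one. So for large $K$ there are $(m+1)^\ell\ge\max(2,(d/\ell)^\ell)$ decodable points, and the bound for weights proves (b). $\square$
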